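\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\epsb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\epsap}{\varepsilon_{\mathrm{app}}}
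\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Order-Optimal Last-Iterate Guarantees in Average-Reward CMDPs\\
without Critic Error or Mixing-Time Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in an average-reward Constrained Markov Decision Process (CMDP) must find one
policy that earns high reward and respects a long-run constraint. For general policy
classes, Naskar and Aggarwal recently gave a neural actor-critic method whose optimality
gap and constraint violation are $\tO(T^{-1/2}+\sqrt{\epsb}+\sqrt{\epsap})$, where $\epsb$
and $\epsap$ are the policy and critic approximation errors. That bound is on the
expectation of an average over iterates, and it certifies no individual policy. Under the
same conditions on the policy class, we prove that with high probability \emph{every}
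iterate $\theta_t$ of a single-trajectory algorithm has gap and violation
$\tO(t^{-1/2})+\cO(\sqrt{\epsb})$. The term $\epsap$ and all conditions on the critic
disappear, ergodicity is relaxed to the unichain condition, and the mixing time need not be
known. To our knowledge, the best previous last-iterate bound under such conditions was
$\tO(T^{-1/4})+\cO(\epsb^{1/6})$, for discounted problems. Our method takes Frank--Wolfe
steps on an exact penalty. It tracks values and gradients by importance sampling at several
time scales, and chooses among the scales by Lepski's rule. Under an additional linearized
Slater condition the violation has no approximation term. If an upper bound on the mixing
time is also available, all but polylogarithmically many iterates are exactly feasible.
\end{abstract}

\section{Introduction}

Many systems controlled by reinforcement learning, such as communication networks and
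vehicle fleets, run without interruption and must stay within a budget for power, delay or
risk. Average-reward constrained Markov Decision Processes (CMDPs) describe these tasks: the
agent maximizes a steady-state reward subject to a bound on a second steady-state quantity
\citep{altman}. When there are many states, the search is restricted to a parameterized
family of policies, and a single member of that family is eventually deployed.

The theory for such families has been built around primal-dual natural actor-critic methods.
\citet{xu} reached the rate $\tO(T^{-1/2})$ with linear critics and a known mixing time, and
\citet{unichain} extended this rate to unichain models. \citet{source} obtained it with
neural critics and no mixing-time oracle, using a hierarchical multilevel Monte Carlo (MLMC)
estimator. Their Theorem~1 is the result that we improve.

That theorem leaves two gaps. First, it bounds the expected \emph{average} of the constraint
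values of the iterates. Positive and negative values cancel, so the bound can hold although
each iterate is either far from feasible or far from optimal. Last-iterate bounds are known
for discounted CMDPs, but at the slower rate $\tO(T^{-1/4})$ and with the larger error
$\epsb^{1/6}$ \citep{mondal}. Second, the theorem contains a critic error $\sqrt{\epsap}$,
needs a network of width $\Theta(T)$, and uses a lower bound $\mu_\phi$ on the spectrum of
the critic's temporal-difference matrix.

The obstacle to a last-iterate bound is the cost of accuracy. An averaged analysis needs only
estimates with small bias, because their noise cancels over the iterations. Keeping each
iterate near the constraint boundary calls for estimates that are themselves accurate to
$t^{-1/2}$. Fresh data would cost about $t$ transitions per update. In addition, the rollout
length needed for an average-reward gradient depends on the unknown mixing time.

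We overcome this by moving the policy slowly enough that old data remain useful. The usual
assumptions provide one bounded direction along which reward and constraint \emph{both} move
toward their optimal values. A Frank--Wolfe step of length $\cO(1/t)$ on an exact penalty
therefore makes enough progress, without a dual iterate or a regularizer. With such short
steps, importance weights stay bounded, and a recursive estimator tracks values and gradients
to accuracy $\tO(t^{-1/2})$ from one transition per update. We run this estimator for all
dyadic rollout lengths on the same trajectory and select a length from the data.

\begin{table}[t]
\centering\small
\caption{Bounds on the optimality gap and constraint violation under general policy
parameterization, with Fisher non-degeneracy and transferred compatibility error $\epsb$.}
\smallskip
\begin{tabular}{lllll}
\toprule
\textbf{Reference} & \textbf{Model} & \textbf{Guarantee} & \textbf{Rate} & \textbf{Error}\\
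\midrule
\citet{xu} & ergodic & average, expected & $T^{-1/2}$ & $\sqrt{\epsb}+\sqrt{\epsap}$\\
\citet{unichain} & unichain & average, expected & $T^{-1/2}$ & $\sqrt{\epsb}+\sqrt{\epsap}$\\
\citet{source} & ergodic & average, expected & $T^{-1/2}$ & $\sqrt{\epsb}+\sqrt{\epsap}$\\
\citet{mondal} & discounted & last, expected & $T^{-1/4}$ & $\epsb^{1/6}$\\
\textbf{This paper} & unichain & every $t$, w.h.p. & $t^{-1/2}$ & $\sqrt{\epsb}$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}[itemsep=2pt]
\item \textbf{Order-Optimal Bounds for Every Iterate:} With high probability, all iterates
have gap and violation $\tO(t^{-1/2})$, up to the policy approximation error
(Theorem~\ref{thm:main} and Corollary~\ref{cor:fisher}). This gives $\tO(\sqrt T)$ regret and
violation without cancellation, up to the same error (Corollary~\ref{cor:regret}). The
exponent $1/2$ is optimal.
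\item \textbf{No Critic Error and No Mixing-Time Oracle:} The algorithm needs no critic, and
any bounded critic can be added without creating an error term. It adapts to an unknown
mixing time $\tau$ with the explicit factor $\tau^{5/4}$. Transient states and periodicity
are allowed.
\item \textbf{Exact Feasibility:} Under a linearized Slater condition, the policy
approximation error drops out of the violation. With a suitable margin, only
polylogarithmically many iterates are infeasible (Theorem~\ref{thm:feas}).
\end{itemize}

\subsection{Related Works}

\paragraph{Average-Reward Constrained MDPs:}
The results in the table were preceded by the rate $\tO(T^{-1/5})$ of \citet{bai24} and, for
neural critics, $\tO(T^{-1/4})$ by \citet{satheesh}. All of these bound signed averages or
sums. Tightening the constraint to eliminate violation is a standard device; see
\citet{bai23}.

\paragraph{Last-Iterate Convergence:}
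For general policies, \citet{montenegro} proved the rate $\tO(T^{-1/7})$, which
\citet{mondal} improved. \citet{ni} keep all iterates feasible with a log barrier, given a
strictly feasible start. \citet{lu} and \citet{tran} obtain slower rates for log-linear
actors without Fisher non-degeneracy, under hypotheses not comparable with ours.
Cancellation-free bounds are known for tabular episodic CMDPs \citep{stradi,zuo}. Without
constraints, the optimal last-iterate rate in discounted MDPs is due to \citet{fat23}, and to
\citet{cesani} with first-order information only. These works rely on gradient domination,
which \citet{ding} derived from Fisher non-degeneracy. Our Proposition~\ref{prop:suff}(a) is a
two-objective form of that argument.

\paragraph{Linearization and Penalty Methods:}
Linearizing a constraint in policy search goes back at least to \citet{cpo}. Our step is the
composite Frank--Wolfe step studied by \citet{vladarean} and, with stochastic trackers, by
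\citet{chayti}. The closest analysis is that of \citet{fat25}, who combine shifted linearized
constraints with an exact penalty to solve hidden convex problems from exact gradients.
\citet{wolf} analyze a stochastic policy gradient method with a quadratic penalty.

\paragraph{Variance Reduction and Adaptive Estimation:}
Our recursion is the STORM estimator of \citet{storm}, applied to both values and gradients in
the spirit of \citet{zhangxiao}. Controlling importance weights through short steps is an idea
of \citet{tsivr} and \citet{barakat}. The selection rule is that of \citet{lepski}, which
\citet{su} and \citet{huwager} used to choose importance-sampling horizons in off-policy
evaluation. Our contribution is to make these tools work together along one Markov trajectory
generated by a changing policy, and to derive the resulting guarantees for CMDPs.

\section{Problem Setup}

The CMDP has finite state and action spaces $\cS$ and $\cA$, an unknown transition kernel
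$\cP$, a reward $r:\cS\times\cA\to[0,1]$ and a constraint function
$c:\cS\times\cA\to[-1,1]$. The initial state is arbitrary. We write $\cP^\pi$ for the state
transition matrix of a stationary policy $\pi$.

\begin{assump}[\textbf{Unichain}]\label{a:uni}
For each stationary policy $\pi$, the matrix $\cP^\pi$ has exactly one recurrent class.
\end{assump}

Each $\pi$ then has a unique stationary distribution $d^\pi$. Set
$\nu^\pi(s,a):=d^\pi(s)\pi(a|s)$ and $J^\pi_u:=\bE_{\nu^\pi}[u]$. Let $Q_u^\pi$ solve
$Q^\pi_u=u-J^\pi_u+\cP V_u^\pi$, where $V^\pi_u(s):=\sum_a\pi(a|s)Q^\pi_u(s,a)$, and let
$A_u^\pi:=Q_u^\pi-V_u^\pi$.

\begin{definition}[\textbf{Mixing Time}]
Let $\widetilde\cP^\pi:=(I+\cP^\pi)/2$ be the lazy chain, and set
\[
\tau:=\sup_\pi\min\Big\{k\ge1:\ \max_s\big\|(\widetilde\cP^\pi)^k(s,\cdot)-d^\pi\big\|_\TV\le1/4\Big\}.
\]
\end{definition}

By Lemma~\ref{lem:mix}, $\tau$ is finite. In the ergodic case $\tau\le16\tmix$, where $\tmix$
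is the same quantity for $\cP^\pi$, as used by \citet{source}.

Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\bR^d$, possibly all
of $\bR^d$. A superscript $\theta$ stands for $\pi_\theta$. The problem is
\begin{equation}\label{e:goal}
\max_{\theta\in\Theta}\ J_r^\theta\quad\text{subject to}\quad J_c^\theta\ge0 .
\end{equation}

\begin{assump}[\textbf{Slater Condition}]\label{a:slater}
Some $\bar\theta\in\Theta$ satisfies $J_c^{\bar\theta}\ge\delta$, where $\delta\in(0,1)$.
\end{assump}

We compare with a policy $\pi^*$ that is optimal among all feasible stationary policies, and
write $J_u^*:=J_u^{\pi^*}$ and $\nu^*:=\nu^{\pi^*}$.

\subsection{Exact Penalty}

For a margin $\kappa\ge0$, define
\[
\Phi_\kappa(y,z):=\min\{y,1\}-\frac2\delta[\kappa-z]_+,\qquad
\Delta(\theta):=J_r^*-\Phi_0(J_r^\theta,J_c^\theta)=J_r^*-J_r^\theta+\frac2\delta[-J_c^\theta]_+ .
\]
The function $\Phi_\kappa$ is concave and $(3/\delta)$-Lipschitz for the maximum norm, and
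$\Phi_0-2\kappa/\delta\le\Phi_\kappa\le\Phi_0$. We call $\Delta$ the penalized gap. It is at
most $3/\delta$.

\subsection{Linear Models and the Policy Residual}

Fix a radius $D>0$ and an offset $t_0\ge1$. The admissible directions at $\theta$ form the
compact convex set
\[
\cV(\theta):=\{v\in\bR^d:\ \|v\|\le D,\ \theta+v/t_0\in\Theta\}.
\]
For $u\in\{r,c\}$ we collect the value and the gradient in one vector, which defines a linear
model:
\[
\xi_u(\theta):=(J_u^\theta,\,D\nabla J_u^\theta),\qquad
m_u(\theta,v):=J^\theta_u+\langle\nabla J_u^\theta,v\rangle=\langle\xi_u(\theta),(1,v/D)\rangle .
\]
With $m:=(m_r,m_c)$, the \emph{policy residual} is
\[
\cE(\theta):=\Big[J_r^*-\max_{v\in\cV(\theta)}\Phi_0\big(m(\theta,v)\big)\Big]_+ .
\]
It measures how far the linearized policy class at $\theta$ falls short of $\pi^*$. We show
below that the usual assumptions give $\cE(\theta)\le2\sqrt{\epsb}$.

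\section{Algorithm}

The algorithm follows one trajectory of length $T$ and never resets. Pseudocode is in
Appendix~\ref{app:code}. At time $t$ it holds estimates $\hat\xi_{u,t}$ of $\xi_u(\theta_t)$,
which give models $\hat m_{u,t}(v):=\langle\hat\xi_{u,t},(1,v/D)\rangle$. It plays
$a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and updates
\begin{equation}\label{e:actor}
v_t\in\operatorname*{arg\,max}_{v\in\cV(\theta_t)}\Phi_{\kappa_t}\big(\hat m_{r,t}(v),\hat m_{c,t}(v)\big),
\qquad \theta_{t+1}=\theta_t+\alpha_tv_t ,
\end{equation}
where $\alpha_t:=1/(t+t_0)$ and $\kappa_t:=K/\sqrt t$. We take the maximizer of least norm.
The margin parameter $K\ge0$ may be set to zero except in Theorem~\ref{thm:feas}(b). Since
$\alpha_t\le1/t_0$, all iterates lie in $\Theta$.

Let $\psi_\theta(s,a):=\nabla_\theta\ln\pi_\theta(a|s)$, let $G_1,G_2$ be as in
Assumption~\ref{a:score}, and let $\varepsilon\in(0,1)$ be a failure probability. The
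estimators use the constants
\[
\begin{aligned}
\Gamma&:=\max\Big\{1,\,D\sqrt{G_1^2+G_2}\Big\}, &\qquad L&:=\ln(20T^3/\varepsilon),\\
p_n&:=\big\lceil2\Gamma\sqrt{nL}\,\big\rceil, & \rho_n(t)&:=36\sqrt{np_n^3L/t}.
\end{aligned}
\]

\subsection{Value and Gradient Estimator}

Fix a \emph{window} $n\in\{1,2,4,\dots\}$ and write $p=p_n$. Split time into blocks
$B_j:=\{jn+1,\dots,(j+1)n\}$ for $j\ge0$, and let $x_j:=\theta_{jn+1}$. For $x\in\Theta$, put
\[
W_j(x):=\prod_{t\in B_j}\frac{\pi_x(a_t|s_t)}{\pi_{\theta_t}(a_t|s_t)},\qquad
Z_j(x):=\sum_{t\in B_j}\psi_x(s_t,a_t).
\]
With the binomial weights $b_{n,i}:=2^{-(n-1)}\binom{n-1}{i-1}$, the block estimate of
$\xi_u(x)$ is
\begin{equation}\label{e:Y}
Y_{u,j}(x):=\Big(\sum_{i=1}^n b_{n,i}\,u(s_{jn+i},a_{jn+i})\Big)\,W_j(x)\,\big(1,\,DZ_j(x)\big).
\end{equation}
These weights reproduce the lazy chain, which removes the effect of periodicity. Starting from
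$M_{u,p^2}:=0$, we compute at the end of each block $j>p^2$
\begin{equation}\label{e:storm}
M_{u,j}:=Y_{u,j}(x_j)+\Big(1-\frac pj\Big)\big(M_{u,j-1}-Y_{u,j}(x_{j-1})\big).
\end{equation}
During block $B_{k+1}$, the output of window $n$ is $\hat\xi^{\,n}_{u,t}:=M_{u,k}$.

\subsection{Window Selection}

Short windows are biased, and long windows are noisy. The active windows at time $t$ are
$\cN_t:=\{n\in\{1,2,4,\dots\}:2np_n^3\le t\}$. If $\cN_t$ is empty, we set $v_t:=0$. Otherwise
we use $\hat\xi_{u,t}:=\hat\xi_{u,t}^{\,\hat n}$, where
\begin{equation}\label{e:lepski}
\hat n:=\min\Big\{n\in\cN_t:\ \big\|\hat\xi^{\,n}_{u,t}-\hat\xi^{\,n'}_{u,t}\big\|\le2\rho_{n'}(t)
\text{ for all }n'\in\cN_t\text{ with }n'\ge n\Big\}.
\end{equation}
The largest active window always passes this test, so $\hat n$ exists.

\begin{remark}[\textbf{Sample and Computational Cost}]
All windows share the same $T$ transitions. The method stores $\cO(d\ln T)$ numbers and
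evaluates $\cO(\ln T)$ scores per step. When $\Theta=\bR^d$, problem~\eqref{e:actor} reduces
to the plane spanned by the two gradient estimates.
\end{remark}

\section{Assumptions and Main Results}

Our main theorem needs just one condition on the policy class.

\begin{assump}[\textbf{Score Function}]\label{a:score}
The policies $\pi_\theta(a|s)$ are defined, positive and continuously differentiable on an
open set containing $\Theta$. For all $(s,a)$ and $x,x'\in\Theta$, we have
$\|\psi_x(s,a)\|\le G_1$ and $\|\psi_x(s,a)-\psi_{x'}(s,a)\|\le G_2\|x-x'\|$.
\end{assump}

Let $n_*$ be the least power of two with $n_*\ge2\tau L$, let $p_*:=p_{n_*}$, and set
\[
N:=\big\lceil160^2\,n_*p_*^3L\big\rceil=\cO\big(\Gamma^3\tau^{5/2}L^5\big),\qquad S:=\sqrt N+K .
\]
These quantities appear only in the analysis.

\begin{theorem}[\textbf{Bounds for Every Iterate}]\label{thm:main}
Let Assumptions~\ref{a:uni}--\ref{a:score} hold. There is an event $\Omega$ of probability at
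least $1-\varepsilon$ on which, for all $1\le t\le T$,
\[
J_r^*-J_r^{\theta_t}\le\frac{R_t}{\delta}+\bar\cE_t
\qquad\text{and}\qquad
-J_c^{\theta_t}\le R_t+\delta\,\bar\cE_t ,
\]
where
\[
R_t:=\frac{21S}{\sqrt t}+\frac{3t_0}{t},\qquad \bar\cE_t:=\frac1t\sum_{i<t}\cE(\theta_i).
\]
In particular, $K=0$ and $t_0=1$ give $R_t=\cO\big(\Gamma^{3/2}\tau^{5/4}L^{5/2}/\sqrt t\big)$.
\end{theorem}

We next specialize to the setting of \citet{source}. Their actor update is unprojected, which
corresponds to $\Theta=\bR^d$ here. Their analysis applies the following two conditions
(their Assumptions~5 and~6) at every iterate. Write
$F(\theta):=\bE_{\nu^\theta}[\psi_\theta\psi_\theta^\top]$ and
\[
e_u^\theta(s,a):=\psi_\theta(s,a)^\top F(\theta)^{-1}\nabla J_u^\theta-A_u^\theta(s,a).
\]

\begin{assump}[\textbf{Fisher Non-Degeneracy and Policy Error}]\label{a:fisher}
For all $\theta$ in a set $\Theta_0\subseteq\Theta$, we have $F(\theta)\succeq\mu_FI$ with
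$\mu_F>0$, and $\bE_{\nu^*}[(e_r^\theta+\lambda e_c^\theta)^2]\le\epsb$ for all
$\lambda\in[0,2/\delta]$.
\end{assump}

\begin{corollary}[\textbf{Last-Iterate Rate}]\label{cor:fisher}
Let Assumptions~\ref{a:uni}--\ref{a:fisher} hold with $\Theta=\bR^d$. Take $D=G_1/\mu_F$ and
$K=0$. The following hold on $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item If $t_0=1$ and the iterates lie in $\Theta_0$, then for all $t\le T$,
\begin{equation}\label{e:headline}
J_r^*-J_r^{\theta_t}\le\frac{26}{\delta}\sqrt{\frac Nt}+2\sqrt{\epsb},\qquad
-J_c^{\theta_t}\le26\sqrt{\frac Nt}+2\delta\sqrt{\epsb}.
\end{equation}
\item Suppose that $\Theta_0$ contains
$\{\theta:\Delta(\theta)\le\max\{\Delta(\theta_1),2\sqrt{\epsb}\}+\eta\}$ for some
$\eta\in(0,1]$. If $t_0=\sqrt T$ and $\sqrt T\ge324\,p_*N/(\delta\eta)^2$, then the iterates
do lie in $\Theta_0$, and \eqref{e:headline} holds for $T/2\le t\le T$.
\end{enumerate}
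\end{corollary}

\begin{remark}[\textbf{Comparison with the Averaged Bound}]
Suppose, as in the analysis of \citet{source}, that the iterates lie in $\Theta_0$. Take
$\varepsilon=1/T$, average \eqref{e:headline} over $t$, and take expectations. This yields
both bounds of their Theorem~1 without $\sqrt{\epsap}$, and without conditioning on a network
initialization. Their appendix displays a factor $\tmix$, with hidden constants that depend on
$\mu_\phi$. That dependence is not directly comparable with our $\tau^{5/4}$, and we do not
claim that $\tau^{5/4}$ is optimal.
\end{remark}

\begin{remark}[\textbf{The Role of $\Theta_0$}]\label{rem:global}
If Assumption~\ref{a:fisher} holds on all of $\bR^d$, then every parameter already satisfies
$\Delta(\theta)\le\sqrt{\epsb}$ (Appendix~\ref{app:props}). The assumption is therefore
informative only on a subset. This is why we state Theorem~\ref{thm:main} with the residuals
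of the visited points, and why we include Corollary~\ref{cor:fisher}(b) and
Proposition~\ref{prop:suff}(b).
\end{remark}

The iterates are the policies actually played, so Theorem~\ref{thm:main} also bounds regret.

\begin{corollary}[\textbf{Regret without Cancellation}]\label{cor:regret}
In the setting of Theorem~\ref{thm:main}, let $R:=42S\sqrt T+3t_0(1+\ln T)$ and
$\cE_{\max}:=\max_{t\le T}\cE(\theta_t)$. On $\Omega$,
\[
\sum_{t=1}^T\big[J_r^*-J_r^{\theta_t}\big]_+\le\frac R\delta+T\cE_{\max},\qquad
\sum_{t=1}^T\big[-J_c^{\theta_t}\big]_+\le R+\delta T\cE_{\max}.
\]
Moreover, $\big|\sum_{t=1}^T(u(s_t,a_t)-J_u^{\theta_t})\big|\le6\sqrt{NT}$ for $u\in\{r,c\}$.
\end{corollary}

The approximation error can be removed from the violation. Call $\bar v\in\cV(\theta)$ a
\emph{Slater direction} at $\theta$ if $m_r(\theta,\bar v)\ge-1/4$ and
$m_c(\theta,\bar v)\ge7\delta/8$. For such a direction to exist, the linear model need only
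match the values of $\pi_{\bar\theta}$ to the fixed accuracy $\delta/8$.

\begin{theorem}[\textbf{Exact Feasibility}]\label{thm:feas}
In the setting of Theorem~\ref{thm:main}, suppose that every iterate has a Slater direction.
The following hold on $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item For every $K\ge0$ and $t\le T$, we have $-J_c^{\theta_t}\le37S/\sqrt t+3t_0/t$.
\item If $K\ge5\sqrt N$, then $J_c^{\theta_t}\ge0$ whenever $(306S/\delta+3t_0/S)^2\le t\le T$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Mixing-Time Knowledge}]
Only Theorem~\ref{thm:feas}(b) requires an upper bound on $\tau$, which is used to choose $K$.
With $K=5\sqrt N$ and $t_0=1$, the rate in Theorem~\ref{thm:main} is unchanged, and at most
$\cO(\Gamma^3\tau^{5/2}L^5/\delta^2)$ iterates are infeasible.
\end{remark}

\begin{proposition}[\textbf{Sufficient Conditions}]\label{prop:suff}
Let Assumptions~\ref{a:uni}--\ref{a:score} hold.
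\begin{enumerate}[label=(\alph*)]
\item Let Assumption~\ref{a:fisher} hold with $\Theta=\bR^d$, and let $D\ge G_1/\mu_F$. Then
$\cE(\theta)\le2\sqrt{\epsb}$ for $\theta\in\Theta_0$. If also
$\bE_{\nu^{\bar\theta}}[(e_u^\theta)^2]\le\delta^2/64$ for $u\in\{r,c\}$, then $\theta$ has a
Slater direction.
\item Let $\Theta$ describe all policies with $\pi(a|s)\ge\pi_{\min}>0$, with the
probabilities of all actions but one in each state as coordinates. Suppose
$d^\theta(s)\ge d_{\min}>0$ on $\Theta$, and let $t_0\ge1/d_{\min}$ and
$D\ge\sqrt2/d_{\min}$. Then every $\theta\in\Theta$ has a Slater direction, and
$\cE(\theta)\le J_r^*-J_r^\Theta$, where $J_r^\Theta$ is the value of~\eqref{e:goal}.
\end{enumerate}
\end{proposition}

In case (b), Theorems~\ref{thm:main} and~\ref{thm:feas} solve~\eqref{e:goal} at the rate
$\tO(t^{-1/2})$ with no approximation term. The next result shows that this exponent cannot be
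improved.

\begin{proposition}[\textbf{Lower Bound}]\label{prop:lower}
For each $T$, there are two CMDPs that satisfy Assumptions~\ref{a:uni}--\ref{a:score} with
absolute constants, have $\cE\equiv0$ for $D=t_0=1$, and have the following property. Any
algorithm that outputs $\hat\theta\in\Theta$ after $T$ transitions incurs
$\max\{J_r^*-J_r^{\hat\theta},-J_c^{\hat\theta}\}\ge1/(8\sqrt T)$ with probability at least
$1/4$ on one of them.
\end{proposition}

\begin{remark}[\textbf{Neural Critics}]\label{rem:critic}
Before each block, one may choose from past data any function $V:\cS\to[0,V_{\max}]$, and add
$V(s_{t+1})-V(s_t)$ to each $u(s_t,a_t)$ in~\eqref{e:Y}. For example, $V$ may be a clipped
neural network of any size, trained in any way. Our upper bounds persist once $\rho_n$ is
multiplied by $1+V_{\max}$ and $N$ by $\lceil(1+V_{\max})^2\rceil$ (Appendix~\ref{app:est}).
Thus an inaccurate critic affects only constants. We do not claim that a critic improves the
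bounds.
\end{remark}

\begin{remark}[\textbf{Discounted CMDPs}]
Given a discount factor $\gamma$ and restarts from a distribution $\rho$, run the algorithm on
the kernel $\gamma\cP+(1-\gamma)\rho$. This model is unichain with $\tau\le4/(1-\gamma)$. Its
occupancy measures and advantages are the discounted ones, and its average values are the
discounted values times $1-\gamma$. Hence Corollary~\ref{cor:fisher} also gives the
last-iterate bound $\tO(T^{-1/2})+\cO(\sqrt{\epsb})$ for finite discounted CMDPs.
\end{remark}

\section{Proof Sketch}

The proof of Theorem~\ref{thm:main} has four steps. Complete arguments are in the appendices.
\begin{enumerate}[nosep]
\item Bound the \textbf{optimality gap and constraint violation} by the penalized gap.
\item Bound the \textbf{penalized gap} by the errors of the estimated linear models.
\item Show that \textbf{window selection} loses only a constant factor against the window $n_*$.
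\item Bound the \textbf{estimation error} of every sufficiently long window.
\end{enumerate}
If $N>T$, the theorem is trivial because $R_t\ge21$. We therefore assume $N\le T$. Call a
window $n$ \emph{long} if $n\ge n_*$ and $n\in\cN_T$. The window $n_*$ is long.

\paragraph{Step 1. Optimality Gap and Constraint Violation:}
The Slater condition makes the penalty exact.

\begin{lemma}[\textbf{Exact Penalty}]\label{lem:penalty}
Every $\theta\in\Theta$ satisfies $J_r^*-J_r^\theta\le\Delta(\theta)$ and
$[-J_c^\theta]_+\le\delta\,\Delta(\theta)$.
\end{lemma}

\paragraph{Step 2. Penalized Gap:}
Up to a second-order term, the values at $\theta_{t+1}$ are a convex combination of the values
at $\theta_t$ and of $m(\theta_t,v_t)$. Concavity of $\Phi_0$ turns this into a contraction.
The accuracy that we need is
\begin{equation}\label{e:model}
|\hat m_{u,t}(v)-m_u(\theta_t,v)|\le\sqrt{N/t}
\qquad\text{for }u\in\{r,c\},\ \|v\|\le D,\ N\le t\le T .
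\end{equation}

\begin{lemma}[\textbf{Penalized Gap}]\label{lem:rec}
If \eqref{e:model} holds, then for $N\le t\le T$,
\[
(t+t_0-1)\Delta(\theta_t)\le(N+t_0-1)\Delta(\theta_N)+\sum_{i=N}^{t-1}\cE(\theta_i)+\frac{18S}{\delta}\sqrt{t-1}.
\]
\end{lemma}

\paragraph{Step 3. Window Selection:}
Nothing needs to be known about windows shorter than $n_*$. It suffices that
\begin{equation}\label{e:valid}
\big\|\hat\xi^{\,n}_{u,t}-\xi_u(\theta_t)\big\|\le\rho_n(t)
\qquad\text{for }u\in\{r,c\},\ t\le T,\ n\in\cN_t,\ n\ge n_* .
\end{equation}

\begin{lemma}[\textbf{Selection}]\label{lem:select}
Condition \eqref{e:valid} implies \eqref{e:model}.
\end{lemma}

\paragraph{Step 4. Estimator Analysis:}
Let $\bE^x_s$ denote expectation over a trajectory of the fixed policy $\pi_x$ with $s_1=s$.
For $h:\cS\times\cA\to[-1,1]$, define $J_h^x$ and $\xi_h(x)$ as for $r$ and $c$, and set
\[
f^n_h(x;s):=\bE^x_s\Big[\sum_{i=1}^nb_{n,i}\,h(s_i,a_i)\Big],\qquad
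\xi^n_h(x;s):=\big(f^n_h(x;s),\,D\nabla_xf^n_h(x;s)\big).
\]
For $h=u$, this vector is the conditional mean of a block estimate started at $s$.

\begin{lemma}[\textbf{Bias and Regularity}]\label{lem:bias}
For every long window $n$, all $h$ and $s$, and all $x,x'\in\Theta$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\xi_h^n(x;s)-\xi_h(x)\|\le1/(2T^2)$;
\item $\|\xi_h(x)\|\le p_n$;
\item $\|\xi_h(x')-\xi_h(x)\|\le p_n^2\|x'-x\|/(2D)+1/T^2$.
\end{enumerate}
\end{lemma}

Consecutive points $x_j$ are $\cO(D/j)$ apart, so the noise that enters~\eqref{e:storm} in
block $j$ is typically $\cO(p^2/j)$. After $k$ blocks, the recursion remembers about $k/p$ of
these terms. Their sum has order $\sqrt{p^3/k}$.

\begin{theorem}[\textbf{Estimator Bounds}]\label{thm:est}
Condition \eqref{e:valid} holds with probability at least $1-12Te^{-L}$.
\end{theorem}

Appendix~\ref{app:main} assembles these statements into proofs of the main results.

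\section{Conclusion}

In average-reward CMDPs with general policy parameterization, the rate $\tO(t^{-1/2})$ can be
attained by each iterate, with high probability and from a single trajectory. Neither an
accurate critic nor knowledge of the mixing time is required. Two questions remain open here:
the optimal power of $\tau$, and whether exact feasibility with a burn-in polynomial in $\tau$
is possible at this rate when no bound on $\tau$ is known.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Pseudocode}\label{app:code}

\begin{algorithm}[H]
\caption{Exact-Penalty Frank--Wolfe with Adaptive Windows}
\begin{algorithmic}[1]
\Require $\theta_1\in\Theta$, $T$, $\varepsilon$, $\delta$, $G_1$, $G_2$, $D$, $t_0$, $K$
\For{$t=1,\dots,T$}
  \If{$\cN_t=\emptyset$}
    \State $v_t\gets0$
  \Else
    \State Select $\hat\xi_{r,t}$ and $\hat\xi_{c,t}$ by \eqref{e:lepski}, and compute $v_t$ by \eqref{e:actor}
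  \EndIf
  \State Play $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and observe $r(s_t,a_t)$, $c(s_t,a_t)$ and $s_{t+1}$
  \State $\theta_{t+1}\gets\theta_t+v_t/(t+t_0)$
  \For{each $n\in\cN_T$ such that $t=(j+1)n$ for an integer $j>p_n^2$}
    \State Update $M_{r,j}$ and $M_{c,j}$ of window $n$ by \eqref{e:storm}
  \EndFor
\EndFor
\State \Return $\theta_T$
\end{algorithmic}
\end{algorithm}

Throughout, $\cF_t:=\sigma(s_1,a_1,\dots,s_{t-1},a_{t-1},s_t)$. Both $\theta_t$ and $v_t$ are
$\cF_t$-measurable. We use repeatedly that
\begin{equation}\label{e:basic}
p_n\ge2,\qquad p_n^2\ge4n\Gamma^2,\qquad D^2(G_1^2+G_2)\le\Gamma^2,\qquad e^{-L}\le\frac1{20T^3}.
\end{equation}

\section{Bounding Gap and Violation: Proof of Lemma~\ref{lem:penalty}}

The first claim is immediate from the definition of $\Delta$. For the second, let
$z:=[-J_c^\theta]_+$ and $\beta:=z/(z+\delta)$. By Lemma~\ref{lem:std}(c),
$(1-\beta)\nu^\theta+\beta\nu^{\bar\theta}$ is the occupancy measure of a stationary policy.
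Its constraint value is at least $-(1-\beta)z+\beta\delta=0$, so that policy is feasible.
Since $0\le r\le1$,
\[
J_r^*\ge(1-\beta)J_r^\theta\ge J_r^\theta-z/\delta .
\]
Hence $\Delta(\theta)\ge-z/\delta+2z/\delta=z/\delta$. \qed

\section{Penalized Gap Analysis: Proof of Lemma~\ref{lem:rec}}

Fix $N\le t<T$. Write $\omega_t:=\sqrt{N/t}$ and $\hat m_t:=(\hat m_{r,t},\hat m_{c,t})$.
Integrating the gradient along the step gives
\begin{equation}\label{e:step}
J_u^{\theta_{t+1}}=(1-\alpha_t)J_u^{\theta_t}+\alpha_tm_u(\theta_t,v_t)+\alpha_t\zeta_{u,t},
\end{equation}
where
$\zeta_{u,t}:=\int_0^1\langle\nabla J_u^{\theta_t+\sigma\alpha_tv_t}-\nabla J_u^{\theta_t},v_t\rangle\,d\sigma$.
By Lemma~\ref{lem:bias}(c) with $n=n_*$, and since $\|v_t\|\le D$,
\begin{equation}\label{e:taylor}
|\zeta_{u,t}|\le\frac{p_*^2\alpha_t}2+\frac1{T^2}\le\frac{p_*^2}t\le\frac Nt\le\omega_t .
\end{equation}
Next, use \eqref{e:model} twice, together with the choice of $v_t$ and the properties of
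$\Phi_\kappa$:
\begin{align*}
\Phi_0\big(m(\theta_t,v_t)\big)
&\ge\Phi_{\kappa_t}\big(\hat m_t(v_t)\big)-\frac{3\omega_t}\delta
=\max_{v\in\cV(\theta_t)}\Phi_{\kappa_t}\big(\hat m_t(v)\big)-\frac{3\omega_t}\delta\\
&\ge\max_{v\in\cV(\theta_t)}\Phi_0\big(m(\theta_t,v)\big)-\frac{6\omega_t+2\kappa_t}\delta
\ge J_r^*-\cE(\theta_t)-\frac{6\omega_t+2\kappa_t}\delta .
\end{align*}
Apply the concave, $(3/\delta)$-Lipschitz function $\Phi_0$ to \eqref{e:step}. With
\eqref{e:taylor} and the last display, this gives
\[
\Delta(\theta_{t+1})\le(1-\alpha_t)\Delta(\theta_t)+\alpha_t\Big(\cE(\theta_t)+\frac{9\omega_t+2\kappa_t}\delta\Big).
\]
Since $9\omega_t+2\kappa_t\le9S/\sqrt t$, multiplying by $t+t_0$ yields
\[
(t+t_0)\Delta(\theta_{t+1})\le(t+t_0-1)\Delta(\theta_t)+\cE(\theta_t)+\frac{9S}{\delta\sqrt t}.
\]
The lemma follows by telescoping and using $\sum_{i=1}^{t-1}i^{-1/2}\le2\sqrt{t-1}$. \qed

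\section{Window Selection Analysis: Proof of Lemma~\ref{lem:select}}

Fix $u$ and $N\le t\le T$. Then $n_*\in\cN_t$. The radius $\rho_n(t)$ increases with $n$, so
\eqref{e:valid} gives
\[
\big\|\hat\xi^{\,n_*}_{u,t}-\hat\xi^{\,n'}_{u,t}\big\|\le\rho_{n_*}(t)+\rho_{n'}(t)\le2\rho_{n'}(t)
\]
for every active $n'\ge n_*$. Thus $n_*$ passes the test in \eqref{e:lepski}, and
$\hat n\le n_*$. Since $\hat n$ passes the test against $n'=n_*$,
\[
\|\hat\xi_{u,t}-\xi_u(\theta_t)\|\le2\rho_{n_*}(t)+\rho_{n_*}(t)=108\sqrt{n_*p_*^3L/t}.
\]
Now \eqref{e:model} follows from $\|(1,v/D)\|\le\sqrt2$ and $108\sqrt2<160$. \qed

\section{Estimator Analysis: Proofs of Lemma~\ref{lem:bias} and Theorem~\ref{thm:est}}\label{app:est}

Both proofs use one calculus estimate. Fix a path $(s_i,a_i)_{i=1}^n$ and a constant $C\ge0$.
Put
\[
w(x):=C\prod_{i=1}^n\pi_x(a_i|s_i),\qquad Z(x):=\sum_{i=1}^n\psi_x(s_i,a_i),\qquad
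\Psi(x):=w(x)\big(1,DZ(x)\big).
\]
We have $\nabla w=wZ$, and $Z$ is $nG_2$-Lipschitz. Along the segment
$y_\sigma:=x+\sigma(x'-x)$, the map $\sigma\mapsto\Psi(y_\sigma)$ is therefore Lipschitz.
Differentiating almost everywhere and integrating gives
\begin{equation}\label{e:calc}
\|\Psi(x')-\Psi(x)\|\le\frac{\|x'-x\|}D\int_0^1w(y_\sigma)
\Big(D\|Z(y_\sigma)\|+D^2\|Z(y_\sigma)\|^2+nD^2G_2\Big)\,d\sigma .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
Write $p=p_n$.

(a) Consider the lazy MDP with kernel $\frac12(\cP(s'|s,a)+\mathbf 1\{s'=s\})$. Under $\pi_x$
its transition matrix is $\widetilde\cP^x$, and its occupancy measure is again $\nu^x$. Denote
its expectations by $\widetilde\bE$. With $h^x(s):=\sum_a\pi_x(a|s)h(s,a)$, the binomial
theorem gives
\[
f_h^n(x;s)=\big((\widetilde\cP^x)^{n-1}h^x\big)(s)=\widetilde\bE^x_s[h(s_n,a_n)] .
\]
Let $q:=2^{-1/\tau}$. By Lemma~\ref{lem:mix}(b), after $i-1$ steps from any initial law, the
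lazy chain is within total variation distance $2^{-\lfloor(i-1)/\tau\rfloor}\le2q^i$ of
stationarity. Hence $|f^n_h(x;s)-J_h^x|\le4q^n$. For the same reason, the functions
\[
H_i(s,a):=\widetilde\bE^x[h(s_{i+1},a_{i+1})\mid s_1=s,\,a_1=a]-J_h^x
\]
satisfy $|H_i|\le4q^i$ for $i\ge1$. This bound is trivial for $i=0$.

Scores have conditional mean zero, so the likelihood-ratio formula gives
\[
\nabla_xf_h^n(x;s)=\sum_{i=1}^n\widetilde\bE_s^x\big[\psi_x(s_i,a_i)H_{n-i}(s_i,a_i)\big].
\]
The sum $\sum_{i\ge0}H_i$ is a $Q$-function of the lazy MDP. Lemma~\ref{lem:std}(b) for that
MDP gives $\nabla J_h^x=\sum_{i\ge0}\bE_{\nu^x}[\psi_xH_i]$. Replacing the law of $(s_i,a_i)$
by $\nu^x$ changes the $i$th term of the display by at most
$2\cdot2q^i\cdot4G_1q^{n-i}=16G_1q^n$. The terms of $\nabla J^x_h$ with $i\ge n$ contribute at
most $4G_1q^n/(1-q)\le8\tau G_1q^n$. Since $n\ge2\tau L$, we have $\tau\le n$ and
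$q^n\le e^{-L}$. Using \eqref{e:basic} and $p^2\le T$,
\[
\|\xi_h^n(x;s)-\xi_h(x)\|\le(4+24nDG_1)q^n\le28n\Gamma e^{-L}\le7p^2e^{-L}\le\frac1{2T^2}.
\]

(b) Choose $C$ so that $w(x)$ is the probability of the path under $\pi_x$ from $s$, in the
original MDP. Then $\xi^n_h(x;s)$ is the sum over paths of $\Psi(x)$ times
$\sum_ib_{n,i}h(s_i,a_i)\in[-1,1]$. Under $\bE^x_s$ the scores are martingale differences, so
$\bE_s^x\|Z(x)\|^2\le nG_1^2$. Therefore
$\|\xi_h^n(x;s)\|\le\sqrt{1+n\Gamma^2}\le p/\sqrt2$. Adding the bias from (a) gives
$\|\xi_h(x)\|\le p/\sqrt2+1/2\le p$.

(c) Sum \eqref{e:calc} over paths and use the same moment bound at each $y_\sigma$:
\[
\|\xi_h^n(x';s)-\xi_h^n(x;s)\|\le\frac{\|x'-x\|}D\big(\sqrt n\,\Gamma+n\Gamma^2\big)
\le\frac{p^2}{2D}\|x'-x\| .
\]
Two applications of (a) finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:est}}]
Fix a long window $n$ and $u\in\{r,c\}$. Write $p=p_n$ and $\cG_j:=\cF_{jn+1}$, and drop the
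subscript $u$. Below, $j>p^2$ indexes a block completed by time $T$. In particular $j\ge5$.

\emph{Error recursion.} Define
\[
X_j:=Y_j(x_j)-\Big(1-\frac pj\Big)Y_j(x_{j-1}),\qquad
\bar X_j:=\xi(x_j)-\Big(1-\frac pj\Big)\xi(x_{j-1}).
\]
By \eqref{e:storm}, $M_j-\xi(x_j)=(1-p/j)(M_{j-1}-\xi(x_{j-1}))+X_j-\bar X_j$. Thus
\begin{equation}\label{e:unroll}
M_k-\xi(x_k)=-\Pi_{p^2,k}\,\xi(x_{p^2})+\sum_{j=p^2+1}^k\Pi_{j,k}(X_j-\bar X_j),
\qquad\Pi_{j,k}:=\prod_{i=j+1}^k\Big(1-\frac pi\Big).
\end{equation}
Bernoulli's inequality $1-p/i\le(1-1/i)^p$ gives $0\le\Pi_{j,k}\le(j/k)^p$.

\emph{Conditional means.} Let $x\in\Theta$ be $\cG_j$-measurable. Given $\cG_j$, the
probability of a path on $B_j$ is a product of transition probabilities and of the factors
$\pi_{\theta_t}(a_t|s_t)$, where $\theta_t$ is a function of the preceding history.
Multiplying by $W_j(x)$ turns it into the probability of that path under the fixed policy
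$\pi_x$. Hence $\bE[Y_j(x)|\cG_j]=\xi^n(x;s_{jn+1})$. Both $x_{j-1}$ and $x_j$ are
$\cG_j$-measurable, so Lemma~\ref{lem:bias}(a) gives
\begin{equation}\label{e:condmean}
\big\|\bE[X_j|\cG_j]-\bar X_j\big\|\le1/T^2 .
\end{equation}

\emph{Weights and scores.} From time $(j-1)n+1$ onward, each step has length at most
$D/((j-1)n)$. Let $I_j$ be the segment from $x_{j-1}$ to $x_j$. For $x\in I_j$ and $t\in B_j$,
\begin{equation}\label{e:move}
\|x_j-x_{j-1}\|\le\frac D{j-1},\qquad\|x-\theta_t\|\le\frac{2D}{j-1}\le\frac{2D}{p^2}.
\end{equation}
Let $Z_j^\circ:=\sum_{t\in B_j}\psi_{\theta_t}(s_t,a_t)$. By \eqref{e:basic} and
\eqref{e:move}, every $x\in I_j$ satisfies
\[
|\ln W_j(x)|\le\frac{2nDG_1}{p^2}\le\frac12,\qquad
D\|Z_j(x)-Z_j^\circ\|\le\frac{2nD^2G_2}{p^2}\le\frac12 .
\]
In particular $W_j(x)\le2$. The terms of $Z_j^\circ$ are martingale differences. By
Lemma~\ref{lem:pinelis}, the event $E_j:=\{\|Z_j^\circ\|\le G_1\sqrt{2nL}\}$ has
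$\bP(E_j^c|\cG_j)\le2e^{-L}$. On $E_j$, for all $x\in I_j$,
\[
D\|Z_j(x)\|\le\sqrt2\,\Gamma\sqrt{nL}+\tfrac12\le p .
\]
Outside $E_j$ we still have $D\|Z_j(x)\|\le n\Gamma\le\sqrt n\,p$.

\emph{Size of the increments.} Suppose that $D\|Z_j(x)\|\le z$ on $I_j$, where $z\ge p$. Write
$X_j=\frac pjY_j(x_j)+(1-\frac pj)(Y_j(x_j)-Y_j(x_{j-1}))$ and apply \eqref{e:calc} with
$w=W_j$. Since $z\ge2$ and $nD^2G_2\le z^2/4$,
\[
\|X_j\|\le\frac{2p(1+z)}j+\frac{2(z+z^2+nD^2G_2)}{j-1}
\le\frac{3z^2}j+\frac{7z^2}{2(j-1)}\le\frac{8z^2}j .
\]
Thus $\|X_j\|\le8p^2/j$ on $E_j$, and $\|X_j\|\le8np^2/j\le8n$ always.

\emph{Concentration.} Let $U_j:=X_j\mathbf 1_{E_j}-\bE[X_j\mathbf 1_{E_j}|\cG_j]$. These are
martingale differences with $\|U_j\|\le16p^2/j$. On $E_j$, \eqref{e:condmean} gives
\begin{equation}\label{e:trunc}
\|X_j-\bar X_j-U_j\|=\big\|\bE[X_j\mathbf 1_{E_j}|\cG_j]-\bar X_j\big\|
\le\frac1{T^2}+16ne^{-L}\le\frac2{T^2}.
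\end{equation}
Fix a completed block $k\ge p^3$. Then $k\ge3p$, so $1+k/(2p-1)\le k/p$, and
\[
\sum_{j=p^2+1}^k\Big(\Pi_{j,k}\frac{16p^2}j\Big)^2
\le\frac{256p^4}{k^2}\sum_{j=1}^k\Big(\frac jk\Big)^{2p-2}
\le\frac{256p^4}{k^2}\Big(1+\frac k{2p-1}\Big)\le\frac{256p^3}k .
\]
By Lemma~\ref{lem:pinelis}, with probability at least $1-2e^{-L}$,
\begin{equation}\label{e:mart}
\Big\|\sum_{j=p^2+1}^k\Pi_{j,k}U_j\Big\|\le23\sqrt{p^3L/k}.
\end{equation}
All windows together have at most $\sum_nT/n\le2T$ completed blocks. Each contributes one event
$E_j$ and at most two events \eqref{e:mart}, one for each $u$. All these events hold with
probability at least $1-12Te^{-L}$. On their intersection, \eqref{e:unroll}, \eqref{e:trunc}
and Lemma~\ref{lem:bias}(b) give, for $k\ge p^3$,
\[
\|M_k-\xi(x_k)\|\le\frac{p^3}k+23\sqrt{\frac{p^3L}k}+\frac2T .
\]

\emph{Passing to the current iterate.} Let $t\le T$ satisfy $n\in\cN_t$, and define $k$ by
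$t\in B_{k+1}$. Then $k\ge t/n-2\ge t/(2n)\ge p^3$. As in \eqref{e:move},
$\|\theta_t-x_k\|\le2D/k$. Lemma~\ref{lem:bias}(c) gives
$\|\xi(\theta_t)-\xi(x_k)\|\le p^2/k+1/T^2$. Since $p^2+3\le p^3\le k\le T$,
\[
\big\|\hat\xi^{\,n}_t-\xi(\theta_t)\big\|\le23\sqrt{\frac{p^3L}k}+\frac{p^3+p^2+3}k
\le25\sqrt{\frac{p^3L}k}\le36\sqrt{\frac{np^3L}t}=\rho_n(t).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of the claim in Remark~\ref{rem:critic}}]
Let $V$ be $\cG_j$-measurable and put $h:=u+\cP V-V$. Stationarity gives $J_h^x=J_u^x$ for all
$x$, so $\xi_h=\xi_u$. The modified block estimate is $\cG_{j+1}$-measurable and has
conditional mean $\xi_h^n(x;s_{jn+1})$. Both $h$ and the modified signal are bounded by
$1+V_{\max}$ in absolute value. The preceding proof uses only this boundedness and
Lemma~\ref{lem:bias}, which we apply to $h/(1+V_{\max})$. Each of its error bounds is thus
multiplied by at most $1+V_{\max}$. Lemma~\ref{lem:select} then gives \eqref{e:model} with the
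enlarged $N$, and the remaining proofs use the estimates only through \eqref{e:model}.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

If $N>T$, the claims of this section are trivial or vacuous, and $\Omega$ is the whole space.
Assume $N\le T$. Let $\Omega$ be the event on which \eqref{e:valid} holds and \eqref{e:real}
below holds for both $u$. Its complement has probability at most
$12Te^{-L}+4Te^{-L}\le\varepsilon$. On $\Omega$, Lemmas~\ref{lem:select} and~\ref{lem:rec}
apply. Since $\Delta\le3/\delta$ and $N\le S\sqrt t$, they give
\begin{equation}\label{e:master}
\delta(t+t_0-1)\Delta(\theta_t)\le3t_0+21S\sqrt t+\delta\sum_{i<t}\cE(\theta_i)
\qquad\text{for }N\le t\le T .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For $t\ge N$, divide \eqref{e:master} by $\delta(t+t_0-1)\ge\delta t$ to get
$\Delta(\theta_t)\le R_t/\delta+\bar\cE_t$. For $t<N$ the same bound holds, because $R_t\ge21$.
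Lemma~\ref{lem:penalty} gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fisher}}]
Proposition~\ref{prop:suff}(a) gives $\cE\le2\sqrt{\epsb}$ on $\Theta_0$. In part (a),
$R_t\le24\sqrt{N/t}$, so the claim follows from Theorem~\ref{thm:main}.

For part (b), let $b:=\max\{\Delta(\theta_1),2\sqrt{\epsb}\}$. We show by induction that
$\Delta(\theta_t)\le b+\eta$. By Lemma~\ref{lem:bias}(b), one step changes each $J_u$ by at
most $p_*/t_0$. So for $t\le N$,
\[
\Delta(\theta_t)\le\Delta(\theta_1)+\frac{3p_*N}{\delta t_0}\le b+\frac\eta2 .
\]
Let $t>N$, and suppose that the claim holds for all earlier iterates. These lie in $\Theta_0$,
so their residuals are at most $b$. Lemma~\ref{lem:rec} and
$t-1+t_0\ge2\sqrt{(t-1)t_0}$ give
\[
\Delta(\theta_t)\le b+\frac\eta2+\frac{18\sqrt{N(t-1)}}{\delta(t-1+t_0)}
\le b+\frac\eta2+\frac9\delta\sqrt{\frac N{t_0}}\le b+\eta .
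\]
Hence all iterates lie in $\Theta_0$. For $t\ge T/2$ we have $3t_0/t\le5/\sqrt t$, and so
$R_t\le26\sqrt{N/t}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:regret}}]
The first two bounds follow by summing Theorem~\ref{thm:main} over $t$. For the last, let
$n=n_*$ and $T':=T-n+1$. For $t\le T'$, set
$\bar u_t:=\sum_{i=1}^nb_{n,i}u(s_{t+i-1},a_{t+i-1})$.

Within each residue class of $t$ modulo $n$, the variables $\bar u_t-\bE[\bar u_t|\cF_t]$ are
martingale differences bounded by $2$, and there are at most $2T/n$ of them. Apply
Lemma~\ref{lem:pinelis} to each class and each $u$. With probability at least $1-4ne^{-L}$,
for both $u$,
\begin{equation}\label{e:real}
\Big|\sum_{t\le T'}\big(\bar u_t-\bE[\bar u_t|\cF_t]\big)\Big|\le4\sqrt{nLT}\le\sqrt{NT}.
\end{equation}

For $N\le t\le T'$, let
$W:=\prod_{i=t}^{t+n-1}\pi_{\theta_t}(a_i|s_i)/\pi_{\theta_i}(a_i|s_i)$. Since
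$\|\theta_i-\theta_t\|\le nD/t$, we have $|\ln W|\le n^2\Gamma/t\le1$, and so
$|W-1|\le2n^2\Gamma/t$. A change of measure gives
$\bE[W\bar u_t|\cF_t]=f_u^n(\theta_t;s_t)$. By Lemma~\ref{lem:bias}(a),
\[
\big|\bE[\bar u_t|\cF_t]-J_u^{\theta_t}\big|\le\frac{2n^2\Gamma}t+\frac1{2T^2}\le\frac Nt\le2\sqrt{\frac Nt}.
\]
The bound $2\sqrt{N/t}$ is trivial for $t<N$, and its sum over $t$ is at most $4\sqrt{NT}$.
Finally, $\sum_{t\le T'}(\bar u_t-J_u^{\theta_t})$ differs from
$\sum_{t\le T}(u(s_t,a_t)-J_u^{\theta_t})$ by at most $2n\le\sqrt{NT}$. The three
contributions add up to $6\sqrt{NT}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:feas}}]
Part (a) is trivial for $t<N$. Put $C_t:=-(t+t_0-1)J_c^{\theta_t}$ and
$t_1:=\lceil(8S/\delta)^2\rceil$. Then $t_1\ge N$ and $\sqrt{t_1}\le9S/\delta$.

\emph{Up to time $t_1$.} A Slater direction gives $\cE(\theta_i)\le5/4$. By
Lemma~\ref{lem:penalty} and \eqref{e:master}, for $N\le t\le\min\{t_1,T\}$,
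\begin{equation}\label{e:early}
C_t\le3t_0+21S\sqrt t+\tfrac54\delta t\le3t_0+33S\sqrt t .
\end{equation}

\emph{From time $t_1$ on.} We claim that $\hat m_{c,t}(v_t)\ge\kappa_t$ for $t_1\le t\le T$.
For such $t$ we have $\sqrt{N/t}+\kappa_t=S/\sqrt t\le\delta/8$. By \eqref{e:model}, a Slater
direction $\bar v$ at $\theta_t$ satisfies
\[
\hat m_{c,t}(\bar v)\ge\kappa_t+\tfrac34\delta,\qquad\hat m_{r,t}(\bar v)\ge-\tfrac12 .
\]
Suppose that $z:=\kappa_t-\hat m_{c,t}(v_t)>0$. Let $\beta:=z/(z+3\delta/4)$ and
$v':=(1-\beta)v_t+\beta\bar v\in\cV(\theta_t)$. Then $\hat m_{c,t}(v')\ge\kappa_t$. With
$y:=\min\{\hat m_{r,t}(v_t),1\}$, concavity of $\min\{\cdot,1\}$ gives
\[
\Phi_{\kappa_t}\big(\hat m_t(v')\big)\ge(1-\beta)y-\frac\beta2\ge y-\frac{3\beta}2
>y-\frac{2z}\delta=\Phi_{\kappa_t}\big(\hat m_t(v_t)\big).
\]
This contradicts the choice of $v_t$ and proves the claim.

By the claim and \eqref{e:model}, $m_c(\theta_t,v_t)\ge\kappa_t-\sqrt{N/t}$. Then
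\eqref{e:step} and \eqref{e:taylor} yield
\[
C_{t+1}\le C_t-\frac{K-2\sqrt N}{\sqrt t}\qquad\text{for }t_1\le t<T .
\]
For any $K\ge0$, summing from $t_1$ and using \eqref{e:early} gives
$C_t\le3t_0+33S\sqrt{t_1}+4\sqrt{Nt}\le3t_0+37S\sqrt t$ for $t\ge t_1$. Together with
\eqref{e:early}, this proves (a).

If $K\ge5\sqrt N$, then $K-2\sqrt N\ge S/2$. Since
$\sum_{i=t_1}^{t-1}i^{-1/2}\ge2(\sqrt t-\sqrt{t_1})$, we get for $t\ge t_1$
\[
C_t\le3t_0+34S\sqrt{t_1}-S\sqrt t .
\]
This is nonpositive once $\sqrt t\ge306S/\delta+3t_0/S$, which proves (b).
\end{proof}

\section{Policy Classes: Proofs of Propositions~\ref{prop:suff} and~\ref{prop:lower}}\label{app:props}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:suff}}]
(a) Fix $\theta\in\Theta_0$. For a stationary policy $\pi$, let
$v^\pi:=F(\theta)^{-1}\bE_{\nu^\pi}[\psi_\theta]$. Then $\|v^\pi\|\le G_1/\mu_F\le D$, so
$v^\pi\in\cV(\theta)$. Symmetry of $F(\theta)$ and Lemma~\ref{lem:std}(a) give, for both $u$,
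\begin{equation}\label{e:direction}
m_u(\theta,v^\pi)=J_u^\theta+\bE_{\nu^\pi}\big[A_u^\theta+e_u^\theta\big]
=J_u^\pi+\bE_{\nu^\pi}[e_u^\theta].
\end{equation}
Take $\pi=\pi^*$ and write $(y,z):=m(\theta,v^{\pi^*})$. By Jensen's inequality,
\begin{equation}\label{e:dom}
|y+\lambda z-J_r^*-\lambda J_c^*|\le\sqrt{\epsb}\qquad\text{for }\lambda\in\{0,2/\delta\}.
\end{equation}
Since $J_c^*\ge0$, we get
$y-\frac2\delta[-z]_+=\min\{y,y+\frac2\delta z\}\ge J_r^*-\sqrt{\epsb}$. The case $\lambda=0$
also gives $y\le1+\sqrt{\epsb}$, so truncating $y$ at $1$ loses at most $\sqrt{\epsb}$. Hence
$\cE(\theta)\le2\sqrt{\epsb}$.

Under the additional hypothesis, \eqref{e:direction} with $\pi=\pi_{\bar\theta}$ gives
$m_u(\theta,v^\pi)\ge J_u^{\bar\theta}-\delta/8$. Thus $v^\pi$ is a Slater direction.

(b) Fix $\theta,\theta'\in\Theta$, and let $\theta_s$ denote the coordinates that belong to
state $s$. Define $v$ by $v_s:=(d^{\theta'}(s)/d^\theta(s))(\theta'_s-\theta_s)$. The set
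$\Theta$ is a product of convex sets, and each ratio is at most $t_0$, so
$\theta+v/t_0\in\Theta$. Also $\|v\|^2\le2\sum_sd^{\theta'}(s)^2/d_{\min}^2\le D^2$. Since
$\pi_\theta$ is affine in $\theta$, Lemma~\ref{lem:std} gives
\[
\langle\nabla J_u^\theta,v\rangle
=\sum_sd^{\theta'}(s)\sum_a\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)Q_u^\theta(s,a)
=J_u^{\theta'}-J_u^\theta .
\]
Hence $m_u(\theta,v)=J_u^{\theta'}$. Taking $\theta'=\bar\theta$ gives a Slater direction.
Taking for $\theta'$ a solution of \eqref{e:goal} gives the bound on $\cE$.
\end{proof}

\begin{proof}[\textbf{Proof of the claim in Remark~\ref{rem:global}}]
Fix $\lambda\in\{0,2/\delta\}$ and let $g(\theta):=J_r^\theta+\lambda J_c^\theta$. If
$\Theta_0=\bR^d$, then \eqref{e:dom} gives
$g(\theta)+(G_1/\mu_F)\|\nabla g(\theta)\|\ge J_r^*-\sqrt{\epsb}$ everywhere. By Ekeland's
variational principle, a bounded $C^1$ function on $\bR^d$ has a minimizing sequence along
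which its gradient tends to zero. Thus $\inf g\ge J_r^*-\sqrt{\epsb}$ for both values of
$\lambda$. This says that $\Delta\le\sqrt{\epsb}$ everywhere.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Let $\cS=\cA=\{0,1\}$. Let the states be independent Bernoulli$(q)$ variables, whatever the
actions, with $q\in\{q_0,q_1\}$, $q_0:=1/2$ and $q_1:=1/2+1/(4\sqrt T)$. Set $r(s,a):=a$,
$c(s,a):=s-a$, $\Theta:=[1/4,3/4]$ and $\pi_\theta(1|s):=\theta$. The assumptions hold with
$\tau\le2$, $\delta=1/4$, $G_1=4$ and $G_2=16$.

Every stationary policy has $J_c=q-J_r$, so $J_r^*=q$. The direction $v=q-\theta$ shows that
$\cE\equiv0$. Moreover, $\max\{J_r^*-J_r^\theta,-J_c^\theta\}=|\theta-q|$.

The Kullback--Leibler divergence of Bernoulli$(q_1)$ from Bernoulli$(q_0)$ is at most
$4(q_1-q_0)^2=1/(4T)$. The algorithm observes at most $T+1\le2T$ states. By Pinsker's
inequality, the two laws of $\hat\theta$ are within total variation distance $1/2$. The events
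$\{|\hat\theta-q_i|<1/(8\sqrt T)\}$, $i=0,1$, are disjoint. So their probabilities under the
respective models sum to at most $3/2$, and one of them is at most $3/4$.
\end{proof}

\section{Technical Lemmas}

The following facts are classical \citep{altman,sutton}. We recall the short proofs to show
that they need only the unichain condition.

\begin{lemma}[\textbf{Unichain Identities}]\label{lem:std}
Under Assumptions~\ref{a:uni} and~\ref{a:score}, for every $u:\cS\times\cA\to\bR$:
\begin{enumerate}[label=(\alph*),nosep]
\item $J_u^{\pi'}-J_u^\pi=\bE_{\nu^{\pi'}}[A_u^\pi]$ for all stationary $\pi$ and $\pi'$;
\item $\theta\mapsto J_u^\theta$ is continuously differentiable, with
$\nabla J_u^\theta=\bE_{\nu^\theta}[\psi_\theta Q_u^\theta]$;
\item the occupancy measures of stationary policies form a compact convex set.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), average $A_u^\pi=u-J_u^\pi+\cP V_u^\pi-V_u^\pi$ over $\nu^{\pi'}$. For (b), write (a)
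as
\[
J_u^{\theta'}-J_u^\theta=\sum_sd^{\theta'}(s)\sum_a\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)Q_u^\theta(s,a)
\]
and let $\theta'\to\theta$. Here $d^\pi$ and the normalized $Q_u^\pi$ are continuous in $\pi$,
being unique solutions of linear systems with continuous coefficients. For (c), consider the
polytope of distributions $\nu$ with
$\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)\cP(s'|s,a)$ for all $s'$. It contains every $\nu^\pi$.
Conversely, given such a $\nu$, choose $\pi(a|s)\propto\nu(s,a)$, with an arbitrary choice at
states of mass zero. Uniqueness of $d^\pi$ gives $\nu=\nu^\pi$.
\end{proof}

\begin{lemma}[\textbf{Mixing Bounds}]\label{lem:mix}
Under Assumption~\ref{a:uni}:
\begin{enumerate}[label=(\alph*),nosep]
\item $\tau<\infty$;
\item $\max_s\|(\widetilde\cP^\pi)^k(s,\cdot)-d^\pi\|_\TV\le2^{-\lfloor k/\tau\rfloor}$ for all $\pi$ and $k\ge0$;
\item if the chains $\cP^\pi$ have mixing time at most $\tmix$, then $\tau\le16\tmix$.
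\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar d_\pi(k)$ be the largest total variation distance between two rows of
$(\widetilde\cP^\pi)^k$. It is nonincreasing and submultiplicative in $k$. It lies between the
largest distance of a row from $d^\pi$ and twice that distance \citep[Section~4.4]{levin}.

Each lazy chain is unichain and aperiodic, so $\bar d_\pi(k)\to0$. The open sets
$\{\pi:\bar d_\pi(k)<1/4\}$ increase with $k$ and cover the compact set of stationary
policies. One of them therefore contains every policy, which proves (a). Part (b) follows from
$\bar d_\pi(\tau)\le1/2$ and submultiplicativity.

For (c), write $(\widetilde\cP^\pi)^{16\tmix}=\bE[(\cP^\pi)^X]$ with
$X\sim\mathrm{Bin}(16\tmix,1/2)$. Hoeffding's inequality gives
$\bP(X<3\tmix)\le e^{-25/8}<1/8$. When $X\ge3\tmix$, the argument for (b), applied to
$\cP^\pi$, puts each row of $(\cP^\pi)^X$ within $1/8$ of $d^\pi$.
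\end{proof}

The last lemma is the Euclidean case of \citet[Theorem~3.5]{pinelis}.

\begin{lemma}[\textbf{Vector Azuma--Hoeffding Inequality}]\label{lem:pinelis}
Let $U_1,\dots,U_k$ be martingale differences in a Euclidean space, with $\|U_j\|\le c_j$
almost surely for constants $c_j$. Then, for every $L>0$,
\[
\bP\bigg(\Big\|\sum_{j=1}^kU_j\Big\|>\Big(2L\sum_{j=1}^kc_j^2\Big)^{1/2}\bigg)\le2e^{-L}.
\]
\end{lemma}

\end{document}
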